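# A Short Proof of the Primal–Dual Equivalence in Unconstrained Linear Quadratic Mean-Field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Y. Shi's thesis, which relates an unconstrained Linear Quadratic Mean-Field control problem to its dual. The coefficients are deterministic, the cost weights are bounded and positive definite, and the control enters the diffusion through bounded matrices with bounded left inverses. Under the thesis's range conditions on the adjoint processes, an optimal control of either problem yields the optimal control, state and adjoint processes of the other. The proof uses one application of Itô's product rule and one directional derivative for each implication. No maximum principle is invoked.

**Keywords:** Duality, Linear Quadratic Mean-Field Control, Adjoint Processes, Duality Gap

## Notation

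- $W$: a scalar Brownian motion on $[0,T]$, with augmented natural filtration $\mathbb F$
- $\bar\xi=\mathbb E[\xi]$ and $\tilde\xi=\xi-\mathbb E[\xi]$
- $\langle\xi,\eta\rangle=\mathbb E[\xi^\intercal\eta]$, $\ \|\xi\|^2=\langle\xi,\xi\rangle$ and $\|\xi\|_K^2=\langle K\xi,\xi\rangle$
- $K^\dagger$: the Moore–Penrose inverse of $K$
- $L^p$: deterministic matrix-valued functions that are $p$-integrable on $[0,T]$
- $L^2_{\mathbb F}$: progressively measurable processes with $\int_0^T\|\phi\|^2dt<\infty$
- $\mathcal X$: continuous adapted $\mathbb R^n$-valued processes with $\mathbb E[\sup_t|\phi(t)|^2]<\infty$

# 1 Introduction

## 1.1 Overview

Convex duality entered stochastic control with Bismut [1], who paired primal and dual processes through Itô's product rule and characterised the case of equality. Labbé and Heunis [3] developed this approach for constrained mean-variance problems, building a primal solution from variations of a dual one. Li and Zheng [5] treated constrained quadratic problems with a scalar state. They proved a stochastic maximum principle (SMP) for each of the two problems, and then expressed each optimal control through the adjoint processes of the other. Dela Vega and Zheng [2] obtained a dual SMP and such relations for multidimensional linear convex problems.

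Shi [7] carried this programme over to the Linear Quadratic Mean-Field problems of Yong [9]. The resulting equivalence, Theorems 4.3.4 and 4.3.5 of [7], is the central result of that thesis, and its proof has three stages. Chapter 3 establishes necessary and sufficient mean-field maximum principles in which the initial state is also a control. Section 4.3 applies them to both problems. Appendix A then substitutes each optimality system into the other, treating means and centred parts separately. We know of no other proof of this theorem.

Our proof compares the two costs directly. Their sum is a sum of squares, so a pair that makes the squares vanish is optimal for both problems. The negative of an adjoint process is a state process of the other problem. It makes the squares vanish, up to a defect that is itself an admissible change of control. The derivative of the cost in this direction is the squared norm of the defect, so at an optimum the defect is zero.

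The ingredients are classical. The product formula and the verification argument go back to [1]. The change of variables and the product formula also appear in [7, (4.9)–(4.11)], where they serve to derive the dual problem. Writing a quadratic duality gap as a squared distance is the idea of Prager and Synge [6], and we treat mean-field coefficients as operators, following Wei, Yong and Yu [8]. Our contribution is the shorter route through these ingredients. Beyond basic stochastic calculus, the only result we quote is the well-posedness of linear forward mean-field SDEs.

## 1.2 Outline of the paper

Section 2.1 introduces the operator notation and Section 2.2 states the two problems. Section 2.3 proves the equivalence. Section 2.4 gives two examples concerning the hypotheses, and Section 3 concludes.

# 2 Duality

## 2.1 Introduction

A pair of deterministic matrices $(\Lambda_1,\hat\Lambda_1)$ acts on square integrable random vectors by
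$$\Lambda\xi:=\Lambda_1\tilde\xi+\hat\Lambda_1\bar\xi .$$
Sums and products of such operators are computed on the two matrices separately, and we define $\Lambda^\intercal$, $\Lambda^{-1}$ and $\Lambda^\dagger$ in the same way. Centred vectors are orthogonal to constants, so $\langle\Lambda\xi,\eta\rangle=\langle\xi,\Lambda^\intercal\eta\rangle$. The usual rules of matrix algebra therefore apply, and we will not need to split an equation into its mean and centred parts.

## 2.2 The Linear Quadratic Mean-Field Problem and its Dual

The state takes values in $\mathbb R^n$ and the primal control in $\mathbb R^m$. Let $A,B,C,D,Q,S,R$ be the operators given by the time-dependent pairs $(A_1,\hat A_1),\dots,(R_1,\hat R_1)$ of [7]. Let $G$ be given by the constant pair $(G_{T1},\hat G_{T1})$, let $g=\hat g_{T1}\in\mathbb R^n$, and put
$$O=\begin{pmatrix}Q&S^\intercal\\ S&R\end{pmatrix}.$$
Each of the following assumptions is imposed on both matrices of a pair.

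**(B1)** $A\in L^1$, $B,C\in L^2$ and $D\in L^\infty$. Moreover, $D$ has full column rank and $D^\dagger\in L^\infty$.

**(B2)** $O\in L^\infty$, and $G$ and almost every $O(t)$ are symmetric positive definite.

**Remark.** Assumption (B2) is (A7) of [7] without its uniform lower bound. Assumption (B1) is (A6) in the form used in the proof of [7, Lemma 4.3.2]. It differs from the printed (A6) in two ways.

- The printed version interchanges the exponents of $A$ and of $B,C$. With $B$ only in $L^1$, the state equation is not defined for all square integrable controls.
- The bound on $D^\dagger$ is used in [7] as though it followed from full column rank. It holds when the rank condition is uniform in time, and Example 2.4.1 shows that it cannot be omitted.

The **primal problem** is to minimise, over $\pi\in L^2_{\mathbb F}$,
$$J_1(\pi)=\frac12\int_0^T\|(X_1,\pi)\|_O^2\,dt+\frac12\|X_1(T)\|_G^2+\langle g,X_1(T)\rangle ,$$
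where $X_1$ starts at a given $x_1\in\mathbb R^n$ and solves
$$dX=(AX+B\pi)\,dt+(CX+D\pi)\,dW. \tag{2.1}$$

Define
$$A_2=(-A+BD^\dagger C)^\intercal,\quad B_2=-(D^\dagger C)^\intercal,\quad C_2=-(BD^\dagger)^\intercal,\quad D_2=(D^\dagger)^\intercal .$$
The **dual problem** is to minimise, over $\chi\in\mathbb R^n$ and $\mathbb R^{n+m}$-valued $a=(\alpha,\beta)\in L^2_{\mathbb F}$,
$$J_2(\chi,a)=\frac12\int_0^T\|a\|_{O^{-1}}^2\,dt+\frac12\|X_2(T)+g\|_{G^{-1}}^2+\langle x_1,\chi\rangle ,$$
where $X_2$ starts at $\chi$ and solves
$$dP=(A_2P+\alpha+B_2\beta)\,dt+(C_2P+D_2\beta)\,dW. \tag{2.2}$$
Since $O^{-1}$ need not be bounded, $J_2$ may equal $+\infty$.

We use the following standard fact [4, Section 2]. If $A\in L^1$, $B,C\in L^2$ and $D\in L^\infty$, then (2.1) has a unique solution in $\mathcal X$ for each initial value in $\mathbb R^n$ and each control in $L^2_{\mathbb F}$. It also applies to (2.2), because (B1) gives $A_2\in L^1$, $B_2,C_2\in L^2$ and $D_2\in L^\infty$.

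The **adjoint equations**, for $(Y_i,Z_i)\in\mathcal X\times L^2_{\mathbb F}$, are
$$dY_1=-(A^\intercal Y_1+C^\intercal Z_1+QX_1+S^\intercal\pi)\,dt+Z_1\,dW,\qquad Y_1(T)=GX_1(T)+g, \tag{2.3}$$
$$dY_2=-(A_2^\intercal Y_2+C_2^\intercal Z_2)\,dt+Z_2\,dW,\qquad Y_2(T)=G^{-1}(X_2(T)+g). \tag{2.4}$$
Equations (2.1)–(2.4) are the systems (4.18) and (4.20) of [7].

Each adjoint equation has at most one solution. Indeed, writing $|\cdot|$ for the operator norm, Itô's formula for the difference $(Y,Z)$ of two solutions of (2.3) gives
$$\|Y(t)\|^2+\frac12\int_t^T\|Z\|^2ds\le 2\int_t^T(|A|+|C|^2)\|Y\|^2ds,$$
and Gronwall's inequality applies. The same argument works for (2.4).

## 2.3 Relationship Between the Two Problems

Assumptions (B1) and (B2) hold throughout this section.

**Lemma 2.3.1** *For almost every $t$, the following hold for square integrable random vectors.*

*(i) $N=C_2P+D_2\beta$ if and only if $DD^\dagger N=N$ and $\beta=B^\intercal P+D^\intercal N$. In that case*
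$$A_2P+B_2\beta=-A^\intercal P-C^\intercal N .$$

*(ii) $M=CX+D\pi$ if and only if $DD^\dagger(M-CX)=M-CX$ and $\pi=B_2^\intercal X+D_2^\intercal M$. In that case*
$$AX+B\pi=-A_2^\intercal X-C_2^\intercal M .$$

*Proof.* By definition,
$$C_2P+D_2\beta=(D^\dagger)^\intercal(\beta-B^\intercal P),\qquad B_2^\intercal X+D_2^\intercal M=D^\dagger(M-CX).$$
Both equivalences now follow from $D^\dagger D=I$ and $(DD^\dagger)^\intercal=DD^\dagger$. The remaining identities follow from
$$A_2P+B_2\beta=-A^\intercal P-C^\intercal(D^\dagger)^\intercal(\beta-B^\intercal P),\qquad -A_2^\intercal X-C_2^\intercal M=AX+BD^\dagger(M-CX).\qquad\square$$

A *primal path* is a solution $z=(X,\pi)\in\mathcal X\times L^2_{\mathbb F}$ of (2.1). A *dual path* is a solution $(P,a)\in\mathcal X\times L^2_{\mathbb F}$ of (2.2). In both cases the initial value is arbitrary. We write $M=CX+D\pi$ and $N=C_2P+D_2\beta$ for their diffusion coefficients, which lie in $L^2_{\mathbb F}$.

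**Lemma 2.3.2** *Every primal path $z=(X,\pi)$ and every dual path $(P,a)$ satisfy*
$$\langle X(T),P(T)\rangle=\langle X(0),P(0)\rangle+\int_0^T\langle z,a\rangle\,dt. \tag{2.5}$$
*Suppose in addition that*
$$X(0)=x_1,\qquad a=Oz,\qquad P(T)+GX(T)+g=0. \tag{2.6}$$
*Then $\pi$ and $(P(0),a)$ are optimal and their costs sum to zero. Moreover, with $X_1=X$ and $X_2=P$, the pair $(-P,-N)$ solves (2.3) and the pair $(-X,-M)$ solves (2.4).*

*Proof.* Apply Itô's rule to $X^\intercal P$. The stochastic integral has mean zero by the Burkholder–Davis–Gundy inequality, since $X,P\in\mathcal X$ and $M,N\in L^2_{\mathbb F}$. By Lemma 2.3.1(i), the expected drift is
$$\langle AX+B\pi,P\rangle+\langle X,\alpha-A^\intercal P-C^\intercal N\rangle+\langle CX+D\pi,N\rangle=\langle X,\alpha\rangle+\langle\pi,\beta\rangle .$$
This proves (2.5).

Whenever $X(0)=x_1$, expanding the squares below and using (2.5) gives
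$$J_1(\pi)+J_2(P(0),a)=\frac12\int_0^T\|a-Oz\|_{O^{-1}}^2\,dt+\frac12\|P(T)+GX(T)+g\|_{G^{-1}}^2 . \tag{2.7}$$
Thus $J_1+J_2\ge0$ for every pair of controls. Under (2.6) the sum is zero, so neither control can be improved.

Finally, (2.6) gives $\alpha=QX+S^\intercal\pi$, so by Lemma 2.3.1 the two state equations read
$$dP=(QX+S^\intercal\pi-A^\intercal P-C^\intercal N)\,dt+N\,dW,\qquad dX=-(A_2^\intercal X+C_2^\intercal M)\,dt+M\,dW .$$
Changing signs gives (2.3) and (2.4). Both terminal conditions are the last equation of (2.6). $\square$

The next two statements are Theorems 4.3.4 and 4.3.5 of [7]. The centred and mean parts of (2.8) are conditions (4.23) and (4.24) there, and those of (2.9) are (4.27) and (4.28).

**Theorem 2.3.3 (From primal to dual)** *Assume (B1) and (B2). Let $\pi$ be optimal for the primal problem, with state $X_1$, and let $(Y_1,Z_1)$ solve (2.3). Suppose that*
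$$DD^\dagger Z_1=Z_1. \tag{2.8}$$
*Then*
$$\chi=-Y_1(0),\qquad \alpha=QX_1+S^\intercal\pi,\qquad \beta=-B^\intercal Y_1-D^\intercal Z_1$$
*is optimal for the dual problem, with state and adjoint processes*
$$X_2=-Y_1,\qquad Y_2=-X_1,\qquad Z_2=-CX_1-D\pi .$$
*The two optimal costs sum to zero.*

*Proof.* Put $z=(X_1,\pi)$, $(P,N)=(-Y_1,-Z_1)$ and $a=(\alpha,\beta)\in L^2_{\mathbb F}$. By (2.8) and Lemma 2.3.1(i), equation (2.3) says that $(P,a)$ is a dual path with $P(T)+GX_1(T)+g=0$. By the choice of $\alpha$,
$$Oz-a=(0,r)\quad\text{for some } r\in L^2_{\mathbb F}.$$

Let $z'=(X',r)$ be the primal path with $X'(0)=0$. The control $\pi+\varepsilon r$ has state $X_1+\varepsilon X'$, so $J_1(\pi+\varepsilon r)$ is a quadratic polynomial in $\varepsilon$, minimal at $0$. Its derivative there vanishes, and (2.5) gives
$$0=\int_0^T\langle Oz,z'\rangle\,dt-\langle P(T),X'(T)\rangle=\int_0^T\langle Oz-a,z'\rangle\,dt=\int_0^T\|r\|^2dt .$$
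Hence (2.6) holds, and Lemma 2.3.2 gives every assertion. $\square$

**Theorem 2.3.4 (From dual to primal)** *Assume (B1) and (B2). Let $(\chi,\alpha,\beta)$ be optimal for the dual problem, with state $X_2$, and let $(Y_2,Z_2)$ solve (2.4). Suppose that*
$$DD^\dagger(Z_2-CY_2)=Z_2-CY_2. \tag{2.9}$$
*Then*
$$\pi=-B_2^\intercal Y_2-D_2^\intercal Z_2$$
*is optimal for the primal problem, with state and adjoint processes*
$$X_1=-Y_2,\qquad Y_1=-X_2,\qquad Z_1=-C_2X_2-D_2\beta .$$
*The two optimal costs sum to zero.*

*Proof.* Put $a=(\alpha,\beta)$, $(X,M)=(-Y_2,-Z_2)$ and $z=(X,\pi)$, noting that $\pi\in L^2_{\mathbb F}$. By (2.9) and Lemma 2.3.1(ii), equation (2.4) says that $z$ is a primal path with $X_2(T)+GX(T)+g=0$. Put
$$\chi'=x_1-X(0)\in\mathbb R^n,\qquad a'=a-Oz\in L^2_{\mathbb F},$$
and let $(P',a')$ be the dual path with $P'(0)=\chi'$.

We have $J_2(\chi,a)\le J_2(0,0)<\infty$ and $\|Oz\|_{O^{-1}}=\|z\|_O$. Therefore $J_2(\chi+\varepsilon\chi',a+\varepsilon a')$ is a finite quadratic polynomial in $\varepsilon$, minimal at $0$. Its derivative there vanishes, and (2.5) gives
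$$
\begin{aligned}
0&=\int_0^T\langle O^{-1}a,a'\rangle\,dt-\langle X(T),P'(T)\rangle+\langle x_1,\chi'\rangle\\
&=\int_0^T\langle O^{-1}a-z,a'\rangle\,dt+\langle x_1-X(0),\chi'\rangle
=\int_0^T\|a'\|_{O^{-1}}^2\,dt+\|\chi'\|^2 .
\end{aligned}
$$
Hence (2.6) holds with $P=X_2$, and Lemma 2.3.2 gives every assertion. $\square$

**Remark.** The constructed processes also satisfy the SMP conditions by which [7] describes optimality. Its condition (4.19) is the second row of $a=Oz$, condition (4.21) is $O^{-1}a=z$, and condition (4.22) is $X(0)=x_1$.

The range conditions hold automatically when $m=n$. In general they have the following meaning, which includes Corollaries 4.3.6 and 4.3.7 of [7].

**Corollary 2.3.5** *Assume (B1) and (B2). Let $\pi$ and $(\chi,a)$ be optimal, with adjoint processes $(Y_1,Z_1)$ and $(Y_2,Z_2)$. Then (2.8), (2.9) and the equality $J_1(\pi)+J_2(\chi,a)=0$ are equivalent.*

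*Proof.* By the two theorems, either range condition implies the equality. Conversely, the equality and (2.7) give (2.6). By Lemma 2.3.2 and uniqueness of the adjoint processes, $Z_1=-N$ and $(Y_2,Z_2)=(-X_1,-M)$. Lemma 2.3.1 then gives (2.8) and (2.9). $\square$

## 2.4 Examples

In both examples $T=1$, $O=I$, $G=I$, $g=0$, and the two matrices of each pair coincide.

**Example 2.4.1** *Theorem 2.3.4 fails if the bound on $D^\dagger$ is omitted.*

*Proof.* Take $n=m=1$, $A=C=0$, $B=1$, $x_1=0$ and $D(t)=1-t$ for $t<1$. Then $J_2\ge0$, so the zero dual control, with $X_2=0$, is optimal. Equation (2.4) becomes
$$dY_2=\frac{Z_2}{1-t}\,dt+Z_2\,dW,\qquad Y_2(1)=0 .$$
It is solved by $Y_2=-Z_2=(1-t)e^{-W(t)-t/2}$, and (2.9) holds trivially. The resulting control $\pi=e^{-W(t)-t/2}$ is not optimal, since $J_1(\pi)>0=J_1(0)$. $\square$

**Example 2.4.2** *Under (B1) and (B2) alone, the duality gap can be positive.*

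*Proof.* Take $n=2$, $m=1$, $A=0$, $B=0$, $C=\operatorname{diag}(0,1)$, $D=(1,0)^\intercal$ and $x_1=(0,1)^\intercal$. The second component of $X_1$ is $e^{W(t)-t/2}$ for every control, so $\min J_1=J_1(0)=e-\frac12$.

The dual state solves $dX_2=\alpha\,dt+D\beta\,dW$. Hence $\chi=\bar X_2(1)-\int_0^1\bar\alpha\,dt$, and
$$J_2=\frac12\int_0^1\big(\|\alpha-x_1\|^2+\|\beta\|^2\big)dt+\frac12\|X_2(1)+x_1\|^2-1 .$$
Its minimum is $-1$, attained at $(\chi,\alpha,\beta)=(-2x_1,x_1,0)$. The gap is $e-\frac32>0$. $\square$

In particular, the inequality $\inf J_1\le-\inf J_2$, stated without the range conditions in [7, Corollary 4.3.8], does not hold in general. The equivalence theorem does not depend on that corollary.

# 3 Conclusion

Under (B1), (B2) and the respective range condition, each direction of the equivalence follows from the product formula (2.5) and one directional derivative. The argument needs unconstrained controls, because the defect must be an admissible direction. It therefore does not replace the constrained results of [2, 3, 5], nor the separate Lagrange multiplier results in Chapter 2 of [7].
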